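# Lower bounds on the maximum exposure of large minimum variance portfolios

Claude

*Autonomous unpublished manuscript*

## Summary

A minimum variance portfolio of $p$ assets built by nonlinear shrinkage of an integrated covariance matrix is known to have weights of order at most $p^{-1/2}$. We show that this order is unavoidable even when every optimal weight is $O(1/p)$. We consider $n$ Gaussian returns with $p/n\to c$, eigenvalues bounded away from zero and infinity, and an atomless limiting spectrum on all of which the equally weighted portfolio has loadings. Among rotation-equivariant rules whose weights are $o(p^{-1/2})$ whenever the optimal weights are $O(1/p)$, we find the exact smallest asymptotic risk. It is attained by mixing the sample portfolio with equal weights if $c<1$, and by equal weights alone if $c\geqslant1$. Consequently, apart from at most two values of $c$ for each limiting spectrum, every efficient, well-conditioned, equivariant covariance estimator takes a position of order $p^{-1/2}$ in some market whose optimal portfolio is diversified. For $c>1$ we also construct markets in which nonlinear shrinkage is nearly optimal, while no rule with exposure of smaller order, equivariant or not, uniformly gains appreciably on equal weights.

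*Some key words*: Equivariance; High dimension; Integrated covariance; Lower bound; Maximum exposure; Nonlinear shrinkage.

## 1. Introduction

The maximum exposure of a portfolio is its largest absolute weight. Lam et al. (2017) estimated a large integrated covariance matrix by combining the self-normalized returns of Zheng & Li (2011) with the data splitting of Lam (2016). They proved that the resulting minimum variance portfolio has maximum exposure at most $p^{-1/2}$ times the population condition number, and stressed that the optimal portfolio obeys the same bound; see also Lam & Feng (2018). For the optimal portfolio, however, this is only a worst case. When that portfolio is well diversified (Green & Hollifield, 1992), its weights are of order $1/p$. We ask whether an estimated portfolio can be diversified whenever its target is, and at what cost in risk.

Work on shrinkage has mostly addressed risk alone. Ledoit & Péché (2011) and Ledoit & Wolf (2012, 2017) derived optimal transformations of the sample eigenvalues, and Lu et al. (2026) and Stark et al. (2026) studied optimal spectral filters in the related regression problem. Frahm & Memmel (2010) shrank the sample portfolio itself towards equal weights, and Bodnar et al. (2018) found the best such mixture when $p/n\to c<1$. Weights can also be constrained directly (Jagannathan & Ma, 2003; Fan et al., 2012). We know of no earlier lower bound on the exposure needed to reach a given risk when the optimal portfolio is diversified.

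In this paper we show that the risk found by Bodnar et al. (2018) within a one-parameter family is a barrier for all rotation-equivariant rules. Under the spectral assumptions of §3, a rule that crosses it has exposure at least of order $p^{-1/2}$ in some diversified market, whereas the barrier can be reached with exposure of order $p^{-1}(\log p)^{1/2}$. For $c\geqslant1$ the barrier is the risk of equal weights, the benchmark of DeMiguel et al. (2009). Section 4 treats arbitrary rules, including those with explicit constraints, on a particular family of markets. The lower bounds concern worst cases over the orientation of the eigenvectors, and we do not evaluate the constants multiplying $p^{-1/2}$.

## 2. Framework and methodology

### 2·1. Returns and portfolios

We use the model of Lam et al. (2017). The log-price satisfies $\mathrm dX_t=\gamma_t\Lambda\,\mathrm dW_t$, where the scalar $\gamma_t$ is deterministic and bounded away from zero and infinity. It is observed at fixed times $0=\tau_0<\cdots<\tau_n=1$. The integrated covariance matrix is $\Sigma=(\int_0^1\gamma_t^2\,\mathrm dt)\Lambda\Lambda^{\rm T}$, and the standardized returns

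$$y_\ell=\Big(\int_0^1\gamma_t^2\,\mathrm dt\Big/\int_{\tau_{\ell-1}}^{\tau_\ell}\gamma_t^2\,\mathrm dt\Big)^{1/2}(X_{\tau_\ell}-X_{\tau_{\ell-1}})$$

are independent $N(0,\Sigma)$ vectors. Put $Y=(y_1,\ldots,y_n)$ and

$$S=\frac1n\sum_{\ell=1}^ny_\ell y_\ell^{\rm T},\qquad \check\Phi=\frac pn\sum_{\ell=1}^n\frac{y_\ell y_\ell^{\rm T}}{\|y_\ell\|^2}.$$

The matrix $\check\Phi$ can be computed without knowing $\gamma_t$. Our lower bounds allow $\gamma_t$ to be known. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_{\rm F}$, and the largest absolute entry $\|\cdot\|_{\max}$.

Let $1_p$ be the vector of ones and $e=p^{-1/2}1_p$. The optimal portfolio is $w_{\rm opt}=\Sigma^{-1}1_p/(1_p^{\rm T}\Sigma^{-1}1_p)$. For $w$ with $w^{\rm T}1_p=1$, define the excess risk

$$\operatorname{Ex}(w)=\frac{w^{\rm T}\Sigma w}{w_{\rm opt}^{\rm T}\Sigma w_{\rm opt}}-1.$$

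Equal weights have excess risk $\beta_n=(e^{\rm T}\Sigma e)(e^{\rm T}\Sigma^{-1}e)-1$.

### 2·2. Equivariant rules

A rule is a possibly randomized function $\hat w$ of $Y$ with $\hat w^{\rm T}1_p=1$. Let $\mathcal G$ be the group of orthogonal matrices fixing $1_p$. A vector-valued statistic $r$ is equivariant if, for every $O\in\mathcal G$, its law given data $OY$ is the law of $Or$ given data $Y$. The excess risk of an equivariant rule has the same distribution at every point of the orbit

$$\mathcal O(\Sigma)=\{O\Sigma O^{\rm T}:O\in\mathcal G\}.$$

No smoothness is required of a rule, and it may be tuned with full knowledge of the orbit.

A covariance estimator $\hat\Sigma$ is equivariant if, for every orthogonal $O$, its law given $OY$ is that of $O\hat\Sigma O^{\rm T}$ given $Y$. Substituting it for $\Sigma$ in $w_{\rm opt}$ gives an equivariant rule.

### 2·3. Nonlinear shrinkage estimators

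Lam et al. (2017) split the returns $M$ times into parts of sizes $n_1$ and $n_2$. For split $j$, let $P^{(j)}$ hold the eigenvectors of the version of $\check\Phi$ computed from the first part, and let $\check\Phi_2^{(j)}$ be the version computed from the second. Their estimator $\hat\Sigma_{\rm LFH}$ is

$$\frac1M\sum_{j=1}^MP^{(j)}\operatorname{diag}(P^{(j){\rm T}}\check\Phi_2^{(j)}P^{(j)})P^{(j){\rm T}}$$

multiplied by the average realized variance. When $n_1<p$ the basis of the null space is not determined, and we take it to be uniformly distributed. The estimator is then equivariant. Their benchmark is $\Sigma_{\rm Ideal}=P\operatorname{diag}(P^{\rm T}\Sigma P)P^{\rm T}$, where $P$ holds the eigenvectors of $\check\Phi$.

## 3. Asymptotic theory

Let $t_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Let $H_n$ and $\nu_n$ be the distributions putting masses $1/p$ and $(e^{\rm T}v_i)^2$, respectively, at each $t_i$.

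*Assumption* 1. We have $p/n\to c\in(0,\infty)$, and all $t_i$ lie in a fixed interval $[a,b]\subset(0,\infty)$.

*Assumption* 2. The distributions $H_n$ and $\nu_n$ converge weakly to $H$ and $\nu$. The limit $H$ has no atoms and is absolutely continuous with respect to $\nu$.

The last condition says that equal weights load on every part of the spectrum. Uniformly distributed eigenvectors give $\nu=H$. The measure $\nu$ may also have atoms, as when $e$ has a substantial loading on a factor.

Under these assumptions $\beta_n\to\beta=\int t\,\mathrm d\nu\int t^{-1}\mathrm d\nu-1>0$. Define

$$\rho=\frac{c\beta}{c+(1-c)_+\beta},$$

so that $\rho=\beta$ for $c\geqslant1$. In this section we call a covariance matrix diversified if its optimal portfolio satisfies

$$\|w_{\rm opt}\|_{\max}\leqslant\{1+2(b/a)^{1/2}\}/p.$$

Every orbit has diversified members, as the proof of Theorem 1 shows.

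**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $r$ be a sequence of equivariant vectors with $e^{\rm T}r=0$, $E\|r\|^2=O(1)$ and $\|E(r)\|\to0$. Then $E(r^{\rm T}AS^ke)\to0$ for every integer $k\geqslant0$ and every sequence of deterministic matrices with $\|A\|=O(1)$.*

This is an asymptotic analogue of the criterion of Lehmann & Scheffé (1950), by which a best unbiased estimator is uncorrelated with all unbiased estimators of zero. Here the mean need only be small, and only on one orbit. The lemma leads to our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For each $\delta>0$ there is an $\epsilon>0$ such that the following holds for all large $n$. If an equivariant rule satisfies $E\{\operatorname{Ex}(\hat w)\}\leqslant\rho-\delta$, then there is a diversified $\Sigma'\in\mathcal O(\Sigma)$ under which the weight of the first asset satisfies*

$$\operatorname{pr}(\hat w_1\geqslant\epsilon p^{-1/2})\geqslant\epsilon.$$

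The large position is caused by bias. To get below $\rho$, the mean of the rule must leave the line through $1_p/p$ and $w_{\rm opt}$. A rotation can place this departure on one asset while spreading $w_{\rm opt}$ over all of them.

The constant $\rho$ is sharp. Set $\hat w_{\rm lin}=1_p/p$ if $c\geqslant1$. If $c<1$, apply the rule of Bodnar et al. (2018) to $\check\Phi$:

$$\hat w_{\rm lin}=\hat\alpha\frac{\check\Phi^{-1}1_p}{1_p^{\rm T}\check\Phi^{-1}1_p}+(1-\hat\alpha)\frac{1_p}p,\qquad\hat\alpha=\frac{(n-p)\hat\beta}{p+(n-p)\hat\beta},$$

where $\hat\beta=\{(1-p/n)(e^{\rm T}\check\Phi e)(e^{\rm T}\check\Phi^{-1}e)-1\}_+$. We say that a rule respects the budget $B_p$ if $\operatorname{pr}(\|\hat w\|_{\max}>B_p)\to0$ uniformly over the diversified members of $\mathcal O(\Sigma)$.

**Theorem 2.** *Under Assumptions 1 and 2, $\operatorname{Ex}(\hat w_{\rm lin})\to\rho$ in probability and, uniformly on the orbit,*

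$$\|\hat w_{\rm lin}\|_{\max}\leqslant\|w_{\rm opt}\|_{\max}+O_P\{p^{-1}(\log p)^{1/2}\}.$$

*If $p^{-1}(\log p)^{1/2}=o(B_p)$ and $B_p=o(p^{-1/2})$, then the minimum of $\liminf E\{\operatorname{Ex}(\hat w)\}$ over equivariant rules respecting $B_p$ equals $\rho$.*

Thus relaxing the budget anywhere between these two orders brings no asymptotic reduction in risk.

Assumption 2 cannot simply be dropped. If $\Sigma$ is the identity plus a matrix of rank one, symmetry keeps the mean of an equivariant rule on the line through $1_p/p$ and $w_{\rm opt}$ whenever these differ. For $\beta>0$ and small $\eta>0$, the rule $\{I-\eta(I-ee^{\rm T})S\}1_p/p$ then beats equal weights and respects the budgets in Theorem 2.

We next show that efficiency in the sense of Lam et al. (2017) forces a large position. Write $m_k=\int t^k\,\mathrm dH(t)$.

**Theorem 3.** *Let Assumption 1 hold with $c\neq1$, let $H_n$ converge weakly to an atomless $H$, and suppose that*

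$$m_2-m_1^2\neq(1-c)_+\,m_1(m_1-1/m_{-1}).\tag{1}$$

*Let $\hat\Sigma$ be an equivariant estimator whose eigenvalues lie in a fixed compact subset of $(0,\infty)$ with probability tending to one, and which satisfies*

$$\|\hat\Sigma-\Sigma\|_{\rm F}^2\leqslant\|\Sigma_{\rm Ideal}-\Sigma\|_{\rm F}^2+o_P(p).\tag{2}$$

*Then there are $\epsilon>0$ and diversified matrices $\Sigma'$, with the same eigenvalues as $\Sigma$, under which the portfolio built from $\hat\Sigma$ satisfies $\operatorname{pr}(\|\hat w\|_{\max}\geqslant\epsilon p^{-1/2})\to1$.*

Condition (1) is automatic for $c>1$, and for each $H$ it excludes at most one $c<1$. Under the conditions of Theorem 2 of Lam et al. (2017), that theorem and their Lemma 1 give the required properties of $\hat\Sigma_{\rm LFH}$. The order of their exposure bound is therefore attained in markets where the optimal exposure is smaller by a factor of order $p^{1/2}$.

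## 4. Portfolio allocation without equivariance

Capping the weights breaks equivariance, so Theorem 1 does not apply to capped rules. The following example shows that, when assets outnumber observations, a cap can forfeit nearly all the benefit of the data.

**Theorem 4.** *Let $p/n\to c>1$ and fix $0<\delta<\beta$. There are constants $K,\epsilon>0$ and nonempty classes $\mathcal M_n$ of matrices, satisfying Assumption 1 with $\beta_n=\beta$ and $\|w_{\rm opt}\|_{\max}\leqslant K/p$, for which the following hold.*

(i) *If $M$ is fixed, $n_1/n\to1$ and $n_2/\log p\to\infty$, the portfolio built from $\hat\Sigma_{\rm LFH}$ satisfies $\operatorname{pr}\{\operatorname{Ex}(\hat w)\leqslant\delta\}\to1$ uniformly on $\mathcal M_n$.*

(ii) *With the supremum taken over all rules,*

$$\sup_{\hat w}\inf_{\Sigma\in\mathcal M_n}\operatorname{pr}\{\operatorname{Ex}(\hat w)\leqslant\beta-\delta,\ \|\hat w\|_{\max}\leqslant\epsilon p^{-1/2}\}\to0.$$

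In these markets the best hedge is spread over the assets and cannot be learned accurately enough to be useful. One volatile asset provides an almost equally good hedge, and nonlinear shrinkage finds it.

## Supplementary material

### S1. Preliminaries

Put $\Omega=\Sigma^{-1}$, $\Pi=I-ee^{\rm T}$ and $\sigma^2=1/(e^{\rm T}\Omega e)$, and let $\iota_1,\ldots,\iota_p$ be the coordinate vectors. We rescale portfolios as $x=p^{1/2}w$ and write $\operatorname{Ex}(x)$ for $\operatorname{Ex}(w)$. The optimum is $x_0=\sigma^2\Omega e=e+h_0$, where $h_0\perp e$. Since $\sigma^2(1+\beta_n)\leqslant b$,

$$\operatorname{Ex}(x)=\frac{(x-x_0)^{\rm T}\Sigma(x-x_0)}{\sigma^2},\qquad\|x\|^2\leqslant\frac ba\,\frac{1+\operatorname{Ex}(x)}{1+\beta_n}.\tag{S1}$$

We use four standard facts under Assumption 1.

(F1) The singular values of a $k\times n$ standard Gaussian matrix lie within $\min(k,n)^{1/2}+t$ of $\max(k,n)^{1/2}$, except with probability at most $2\exp(-t^2/2)$ (Davidson & Szarek, 2001). Hence every moment of $\|S\|$ is bounded. If $c\neq1$, the nonzero eigenvalues of $S$ lie in a fixed compact interval $I_0\subset(0,\infty)$ with probability tending to one.

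(F2) Let $\check S=p^{-1}\operatorname{tr}(\Sigma)\check\Phi$. Concentration of $\|y_\ell\|^2$ and a union bound give $(1-\epsilon_n)S\preceq\check S\preceq(1+\epsilon_n)S$, where $\epsilon_n=O_P\{(p^{-1}\log p)^{1/2}\}$. The same holds for subsamples.

(F3) Let $Z=q^{\rm T}Vq'$, where $q,q'$ are bounded deterministic vectors and $V$ is a product of a fixed number of copies of $S$ and bounded deterministic matrices. The Gaussian Poincaré inequality gives $\operatorname{var}(Z)=O(1/n)$. All moments of $Z$ are bounded, so $E(Z-EZ)^4\to0$.

(F4) For $c<1$, let $\tilde x=S^{-1}e/(e^{\rm T}S^{-1}e)$. Then $\tilde x-x_0$ is the least squares coefficient of $-x_0^{\rm T}y_\ell$ on $\Pi y_\ell$ (Kempf & Memmel, 2006), and these variables are independent. Given $\Pi Y$, it is therefore centred Gaussian with covariance $\sigma^2(n\Pi S\Pi)^+$. It follows that $E(\tilde x)=x_0$ and that $\operatorname{Ex}(\tilde x)$ is a ratio $\chi^2_{p-1}/\chi^2_{n-p+2}$ of independent variables. Also, $ne^{\rm T}\Omega e/(e^{\rm T}S^{-1}e)\sim\chi^2_{n-p+1}$.

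### S2. Proof of Lemma 1

Define

$$\Xi=S-\Sigma,\qquad C=\Omega S-S\Omega=\Omega\Xi-\Xi\Omega,\qquad J=\Pi C\Pi.$$

Throughout, $A$ and $B$ denote arbitrary bounded sequences of deterministic matrices.

Let $\mathcal N$ be the linear space of sequences of square-integrable random vectors $\xi$ with $E(r^{\rm T}\xi)\to0$. It contains all bounded deterministic sequences. By the Cauchy–Schwarz inequality it is closed under approximation in $\limsup E\|\cdot\|^2$. In particular, if $\xi\in\mathcal N$ has bounded fourth moment and $Z$ is a finite sum of variables as in (F3), then $Z\xi\in\mathcal N$.

*Step* 1: *an identity from equivariance.* We integrate by parts along rotations, as in the derivation of Schwinger–Dyson equations. Let $s=S^ke$ and $N=E(sr^{\rm T})$. Take an antisymmetric $T$ with $Te=0$ and put $O_\phi=\exp(\phi T)$.

Under $O_\phi\Sigma O_\phi^{\rm T}$, the mean of $sr^{\rm T}$ is $O_\phi NO_\phi^{\rm T}$. The score at $\phi=0$ is $-(n/2)\operatorname{tr}(TC)$. The entries of $sr^{\rm T}$ are in $L^{3/2}$ and the likelihood ratio is differentiable in $L^3$, so

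$$TN-NT=-\tfrac n2E\{\operatorname{tr}(TC)\,sr^{\rm T}\}.$$

For $T_{ij}=\Pi(\iota_i\iota_j^{\rm T}-\iota_j\iota_i^{\rm T})\Pi$, the right-hand side is $nE(J_{ij}sr^{\rm T})$. Multiply by $\iota_j^{\rm T}B$ on the left and $A\iota_i$ on the right, and sum using

$$\sum_{i,j}\iota_j^{\rm T}UT_{ij}V\iota_i=\operatorname{tr}(U\Pi V^{\rm T}\Pi)-\operatorname{tr}(\Pi U)\operatorname{tr}(\Pi V).$$

The nuclear norm of $N$ is at most $E(\|r\|\|s\|)=O(1)$, and $\Pi r=r$. Hence

$$E(r^{\rm T}AJBs)=\frac{\operatorname{tr}(\Pi A)}nE(r^{\rm T}Bs)-\frac{\operatorname{tr}(\Pi B)}nE(r^{\rm T}A\Pi s)+O(n^{-1}).\tag{S2}$$

Let $q\perp e$ be bounded and deterministic. Taking $s=e$ and $B=qe^{\rm T}$ shows that $AJq\in\mathcal N$. Since $Cq=Jq+(e^{\rm T}Cq)e$, we obtain

$$ACq\in\mathcal N\qquad(q\perp e).\tag{S3}$$

*Step* 2: *$ACe\in\mathcal N$.* Cover $[a,b]$ by $O(1/\eta)$ consecutive disjoint intervals $I_j$ $(j\geqslant1)$ of length $\eta$, whose endpoints are not atoms of $\nu$. Let $P_j$ be the corresponding spectral projections of $\Sigma$. Call $j$ good if $\nu(I_j)>\eta^{3/2}$. Let $I_*$ be the union of the other intervals and $P_*$ its spectral projection.

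For good $j$, put $q_j=P_je/\|P_je\|^2$. Then $e-q_j\perp e$, and $\|q_j\|^2\leqslant\eta^{-3/2}$ for large $n$. We have

$$Ce=\sum_{j\ \rm good}P_jC(e-q_j)+\xi_\eta,\qquad\xi_\eta=P_*Ce+\sum_{j\ \rm good}P_jCq_j.$$

By (S3), $A$ times the first sum belongs to $\mathcal N$. It remains to bound $\xi_\eta$, whose terms are mutually orthogonal. For deterministic $U$ and $q$,

$$E\|U\Xi q\|^2=n^{-1}\{\operatorname{tr}(U\Sigma U^{\rm T})\,q^{\rm T}\Sigma q+\|U\Sigma q\|^2\}\leqslant2b^2n^{-1}\|U\|_{\rm F}^2\|q\|^2.$$

If $\omega_j$ is an eigenvalue of $\Omega$ on the range of $P_j$, then $\|(\Omega-\omega_jI)P_j\|\leqslant\eta/a^2$ and

$$P_jCq_j=P_j(\Omega-\omega_jI)\Xi q_j-P_j\Xi(\Omega-\omega_jI)q_j.$$

Thus $E\|P_jCq_j\|^2\leqslant K\eta^{1/2}\operatorname{rank}(P_j)/n$ and $E\|P_*Ce\|^2\leqslant K\operatorname{rank}(P_*)/n$, where $K$ depends only on $a$ and $b$. Summing gives

$$\limsup_nE\|\xi_\eta\|^2\leqslant Kc\{\eta^{1/2}+H(I_*)\}.$$

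Since $\nu(I_*)=O(\eta^{1/2})$, absolute continuity gives $H(I_*)\to0$ as $\eta\to0$. Hence $ACe\in\mathcal N$.

*Step* 3: *induction on $k$.* The lemma holds for $k=0$. Suppose it holds for $s=S^ke$ and all $A$. By (S2), $AJBs\in\mathcal N$. As $e^{\rm T}Ce=0$, Step 2 and (F3) give

$$ACBs=AJBs+(e^{\rm T}CBs)Ae+(e^{\rm T}Bs)ACe\in\mathcal N.\tag{S4}$$

If $j\leqslant l-2$, the eigenvalues of $\Omega$ on the range of $P_j$ exceed those on the range of $P_l$ by at least $\eta/b^2$. Computing in an eigenbasis of $\Omega$,

$$P_j\Xi P_l=\int_0^\infty P_j\exp(-t\Omega)\,C\exp(t\Omega)P_l\,\mathrm dt.$$

The integrand has norm at most $\|C\|\exp(-t\eta/b^2)$. By (S4) and dominated convergence, $AP_j\Xi P_ls\in\mathcal N$. The case $j\geqslant l+2$ follows on reversing signs.

The remaining part of $\Xi$ is $\Xi_\eta=\sum_{|j-l|\leqslant1}P_j\Xi P_l$. Treating its three block diagonals separately,

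$$\|\Xi_\eta\|\leqslant3\max_j\|(P_j+P_{j+1})\Xi(P_j+P_{j+1})\|.$$

Each matrix on the right is the error of a Gaussian sample covariance matrix of dimension $\operatorname{rank}(P_j+P_{j+1})$. With $d_\eta=c\max_jH(I_j\cup I_{j+1})$, (F1) gives

$$\limsup_n(E\|\Xi_\eta\|^4)^{1/4}\leqslant3b(2d_\eta^{1/2}+d_\eta).$$

This tends to zero with $\eta$ because $H$ has no atoms. Therefore $A\Xi s\in\mathcal N$, and $AS^{k+1}e=A\Xi s+A\Sigma s\in\mathcal N$. $\square$

### S3. Proof of Theorem 1

Let $\hat x=p^{1/2}\hat w$ have expected excess risk at most $\rho-\delta$. By (S1), $E\|\hat x\|^2\leqslant K_1=(1+\rho)b/a$. Write

$$E(\hat x)=e+\alpha_nh_0+\mu,\qquad\mu\perp e,h_0.$$

We claim that $\|\mu\|\geqslant\epsilon_0$ for some $\epsilon_0>0$, all large $n$ and all such rules. Otherwise there is a subsequence of rules with $\|\mu\|\to0$. Since $\beta>0$, (S1) shows that $\|h_0\|$ is bounded away from zero. Hence $\alpha_n$ is bounded, and we may assume that $\alpha_n\to\alpha$.

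Suppose first that $c<1$. Put $x_\alpha=\alpha\tilde x+(1-\alpha)e$ and $r=\hat x-x_\alpha$. By (F4), $r$ satisfies the conditions of Lemma 1, whose proof applies along subsequences.

By (F4) and (S1), $\tilde x$ has bounded fourth moment and $e^{\rm T}S^{-1}e$ converges in probability to a positive constant. Approximating $1/t$ uniformly on $I_0$, we can thus make $\limsup E\|x_\alpha-f(S)e\|^2$ arbitrarily small with a polynomial $f$. Lemma 1 with $A=\Sigma$ gives $E(r^{\rm T}\Sigma x_\alpha)\to0$. Consequently,

$$\begin{aligned}E\{\operatorname{Ex}(\hat x)\}&=E\{\operatorname{Ex}(x_\alpha)\}+\sigma^{-2}E(r^{\rm T}\Sigma r)+o(1)\\&\geqslant\alpha^2\frac c{1-c}+(1-\alpha)^2\beta+o(1)\geqslant\rho+o(1),\end{aligned}\tag{S5}$$

a contradiction. The quadratic is minimized at $\alpha_0=(1-c)_+\beta/\{c+(1-c)_+\beta\}$.

If $c\geqslant1$, fix $c'<1$ and append independent observations until there are $\lceil p/c'\rceil$. A rule that ignores them is still equivariant, with the same mean and risk. By (S5), the lower limit of its expected excess risk is at least $c'\beta/\{c'+(1-c')\beta\}$. Letting $c'\uparrow1$ gives $\beta=\rho$, again a contradiction. This proves the claim.

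Let $v=\Pi\iota_1/\|\Pi\iota_1\|$, whose first entry is $(1-1/p)^{1/2}$. With $k=\lfloor(p-1)/2\rfloor$, let $u$ have first entry zero, $k$ entries equal to $(2k)^{-1/2}$, $k$ equal to $-(2k)^{-1/2}$, and any remaining entry zero. Then $e,u,v$ are orthonormal and $\|u\|_{\max}\leqslant2p^{-1/2}$.

Choose $O\in\mathcal G$ with $Oh_0=\|h_0\|u$ and $O\mu=\|\mu\|v$, and put $\Sigma'=O\Sigma O^{\rm T}$. Its optimal portfolio is $p^{-1/2}(e+\|h_0\|u)$. Since $\|h_0\|^2\leqslant b/a$, the matrix $\Sigma'$ is diversified. Under $\Sigma'$, equivariance gives

$$E(\hat x_1)=p^{-1/2}+(1-1/p)^{1/2}\|\mu\|\geqslant\epsilon_0/2.$$

On the other hand, $E(\hat x_1)\leqslant\epsilon_0/4+\{K_1\operatorname{pr}(\hat x_1\geqslant\epsilon_0/4)\}^{1/2}$. The theorem follows with $\epsilon=\min\{\epsilon_0/4,\epsilon_0^2/(16K_1)\}$. $\square$

### S4. Proof of Theorem 2

The first two assertions are immediate for $c\geqslant1$. For $c<1$, let $\check x=\check\Phi^{-1}e/(e^{\rm T}\check\Phi^{-1}e)$. By (F1) and (F2), $\|\check x-\tilde x\|=O_P\{(p^{-1}\log p)^{1/2}\}$. The conditional covariance in (F4) has norm $O_P(1/n)$, so $\|\tilde x-x_0\|_{\max}$ satisfies the same bound. These estimates are uniform under Assumption 1. The exposure bound follows because $0\leqslant\hat\alpha\leqslant1$ and $1/p\leqslant\|w_{\rm opt}\|_{\max}$.

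By (F2) and (F4), in probability, $\hat\beta\to\beta$, $\hat\alpha\to\alpha_0$, $\operatorname{Ex}(\check x)\to c/(1-c)$ and $h_0^{\rm T}\Sigma(\check x-x_0)\to0$. Hence

$$\operatorname{Ex}(\hat w_{\rm lin})\to\alpha_0^2c/(1-c)+(1-\alpha_0)^2\beta=\rho,$$

as in Bodnar et al. (2018).

Replace $\hat w_{\rm lin}$ by equal weights when $p\|\hat w_{\rm lin}\|^2>2b/a$. By (S1) and $\rho\leqslant\beta$, this event has vanishing probability. The modified rule is equivariant, respects $B_p$ and has bounded excess risk, whose mean therefore tends to $\rho$. Theorem 1 excludes a smaller lower limit. $\square$

### S5. Proof of Theorem 3

Let $\lambda_i$ and $u_i$ be the eigenvalues and eigenvectors of $S$, and put $G=(S-zI)^{-1}$. We use the following results of Silverstein & Choi (1995) and Ledoit & Péché (2011), valid for $c\neq1$.

The empirical distribution of the $\lambda_i$ has a nonrandom limit $F$. For $\operatorname{Im}z>0$, the quantity $1+n^{-1}\operatorname{tr}(\Sigma G)$ has a nonzero limit $g(z)$, which extends continuously to $(0,\infty)$. For bounded continuous $f$,

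$$p^{-1}\operatorname{tr}\{\Sigma f(S)\}\to\int f\psi\,\mathrm dF,\qquad\psi(\lambda)=\lambda|g(\lambda)|^2\quad(\lambda>0),\tag{S6}$$

with a separate constant $\psi(0)$ when $c>1$. Necessarily $a\leqslant\psi\leqslant b$ on the support of $F$. We extend $\psi$ from that support to a continuous function with values in $[a,b]$.

*Step* 1. Let $\Sigma^\circ$ be the Frobenius projection of $\Sigma$ onto the span of the spectral projections of $S$. We show that

$$E\|\Sigma^\circ-\psi(S)\|_{\rm F}^2=o(p).\tag{S7}$$

Lin & Pan (2024) obtain much finer estimates under regularity conditions on $F$, which we do not assume.

By (S6) and boundedness, it suffices to prove that $p^{-1}\|\Sigma^\circ\|_{\rm F}^2\leqslant\int\psi^2\mathrm dF+o_P(1)$. By (F1) and (S6), the null space of $S$ contributes $\psi(0)^2F(\{0\})+o_P(1)$. The nonzero eigenvalues are almost surely simple.

Let $G_\ell$ be the resolvent with $y_\ell$ removed. Then

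$$\operatorname{tr}(\Sigma GS\bar G)=\frac1n\sum_\ell\frac{y_\ell^{\rm T}\bar G_\ell\Sigma G_\ell y_\ell}{|1+n^{-1}y_\ell^{\rm T}G_\ell y_\ell|^2}.$$

For fixed $z=t+\mathrm i\eta$, the quadratic forms concentrate uniformly in $\ell$, and $G-G_\ell$ has rank one and bounded norm. Hence

$$p^{-1}\operatorname{tr}(\Sigma G\Sigma\bar G)=|g(z)|^2p^{-1}\operatorname{tr}(\Sigma GS\bar G)+o_P(1).$$

Multiply by $\eta/\pi$ and integrate over $t$ in a compact interval $I'\subset(0,\infty)$ with $I_0$ in its interior. Both sides are bounded for fixed $\eta$. The left-hand side becomes $p^{-1}\sum_{i,j}k_{ij}(u_i^{\rm T}\Sigma u_j)^2$, where

$$k_{ij}=\frac\eta\pi\operatorname{Re}\int_{I'}\frac{\mathrm dt}{(\lambda_i-z)(\lambda_j-\bar z)}.$$

If $\lambda_i,\lambda_j\in I_0$, then $k_{ij}=4\eta^2/\{(\lambda_i-\lambda_j)^2+4\eta^2\}+O(\eta)$. If either is zero, then $k_{ij}=O(\eta^{1/2})$. Dropping nonnegative off-diagonal terms and using (S6),

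$$\frac1p\sum_{\lambda_i>0}(u_i^{\rm T}\Sigma u_i)^2\leqslant\int\psi\psi_\eta\,\mathrm dF+O(\eta^{1/2})+o_P(1),$$

where $\psi_\eta(\lambda)=(\lambda\eta/\pi)\int_{I'}|g(z)|^2|\lambda-z|^{-2}\,\mathrm dt$. Here $\psi_\eta(0)=0$, and $\psi_\eta\to\psi$ boundedly on the rest of the support as $\eta\to0$. This proves (S7).

*Step* 2. We may truncate the eigenvalues of $\hat\Sigma$ to a fixed compact interval in $(0,\infty)$. The matrix $\psi(\check S)$ is diagonal in the basis $P$, so (F2) gives

$$\|\Sigma_{\rm Ideal}-\Sigma\|_{\rm F}^2\leqslant\|\psi(\check S)-\Sigma\|_{\rm F}^2=\|\psi(S)-\Sigma\|_{\rm F}^2+o_P(p).$$

By (2), $E\|\hat\Sigma-\Sigma\|_{\rm F}^2\leqslant E\|\psi(S)-\Sigma\|_{\rm F}^2+o(p)$. This inequality and (S7) are unaffected by rotating $\Sigma$.

Give the eigenvectors of $\Sigma$ the uniform prior. The posterior mean $\bar\Sigma$ commutes with every orthogonal matrix that commutes with $S$. It thus lies in the span of the spectral projections of $S$, and equals $E(\Sigma^\circ\mid Y)$. By (S7), $E\|\bar\Sigma-\psi(S)\|_{\rm F}^2=o(p)$, and so

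$$E\|\hat\Sigma-\bar\Sigma\|_{\rm F}^2=E\|\hat\Sigma-\Sigma\|_{\rm F}^2-E\|\bar\Sigma-\Sigma\|_{\rm F}^2=o(p).$$

It follows that $E\|\hat\Sigma^{-1}-\psi(S)^{-1}\|_{\rm F}^2=o(p)$.

Under the prior, $(\Sigma,S,\hat\Sigma)$ is invariant in law under simultaneous rotation. Quadratic forms in $e$ of bounded matrices formed from them by products and functional calculus therefore equal their normalized traces up to $o_P(1)$. With $x_\psi=\psi(S)^{-1}e/\{e^{\rm T}\psi(S)^{-1}e\}$, we obtain, in probability,

$$\nu_n\to H,\qquad\|\hat x-x_\psi\|\to0,\qquad1+\operatorname{Ex}(x_\psi)\to m_{-1}\Big/\int\psi^{-1}\mathrm dF.\tag{S8}$$

By Fubini's theorem, (S8) also holds along some deterministic sequence of eigenvector matrices. Fix such a sequence. It satisfies Assumption 2 with $\nu=H$ and $\beta=m_1m_{-1}-1$.

*Step* 3. Let $f(\lambda)=1-\alpha_0+\alpha_0(1-c)/(m_{-1}\lambda)$, interpreted as $1$ when $c>1$. The Wishart moment formulae give $\int\lambda\,\mathrm dF=\int\psi\,\mathrm dF=m_1$ and $\int\lambda\psi\,\mathrm dF=m_2$. For $c<1$ they also give

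$$\int\frac{\mathrm dF}\lambda=\frac{m_{-1}}{1-c},\qquad\int\frac{\psi\,\mathrm dF}\lambda=\frac1{1-c},\qquad\int\frac{\psi\,\mathrm dF}{\lambda^2}=\frac{m_{-1}}{(1-c)^3}.$$

Hence $\int f\,\mathrm dF=1$ and $m_{-1}\int f^2\psi\,\mathrm dF=1+\rho$. By the Cauchy–Schwarz inequality, the last limit in (S8) is at most $1+\rho$.

Equality requires $f\psi$ to be constant $F$-almost everywhere. This would imply $\int\lambda f\psi\,\mathrm dF=m_1\int f\psi\,\mathrm dF$, that is,

$$(1-\alpha_0)(m_2-m_1^2)=\alpha_0cm_1/m_{-1},$$

which (1) excludes.

The excess risk of $x_\psi$ is bounded, so its mean has a limit below $\rho$. Theorem 1 gives diversified matrices on the orbit under which $\operatorname{pr}(\iota_1^{\rm T}x_\psi\geqslant\epsilon')\geqslant\epsilon'$ for some $\epsilon'>0$. By (F3) and polynomial approximation of $1/\psi$, the variable $\iota_1^{\rm T}x_\psi$ is within $o_P(1)$ of a deterministic sequence. It therefore exceeds $\epsilon'/2$ with probability tending to one. The law of $\|\hat x-x_\psi\|$ is constant on the orbit, so the result follows with $\epsilon=\epsilon'/3$. $\square$

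### S6. Proof of Theorem 4

Let $v=\Pi\iota_1/\|\Pi\iota_1\|$ and $Q=\Pi-vv^{\rm T}$. For a unit vector $u$ in the range of $Q$, define

$$\Sigma_u=ee^{\rm T}+qq^{\rm T}+\kappa^2\lambda^2vv^{\rm T}+L(Q-uu^{\rm T}),\qquad q=\beta^{1/2}e-u+\lambda v.$$

We choose the positive constants in the order $\kappa,L,\lambda,\epsilon$, beginning with $\beta\kappa^2<\delta$. The eigenvalues of $\Sigma_u$ are positive and do not depend on $n$ or $u$. Since $\Sigma_u(e+\beta^{1/2}u)=e$, we have $x_0=e+\beta^{1/2}u$, $\sigma^2=1$ and $\beta_n=\beta$. Set

$$\mathcal M_n=\{\Sigma_u:\|u\|_{\max}\leqslant K_2p^{-1/2}\},\qquad K=1+\beta^{1/2}K_2.$$

To choose $K_2$, represent a uniform $u$ as $QZ/\|QZ\|$ with $Z\sim N(0,I)$. The inequality of Šidák (1967) gives $\operatorname{pr}(\|QZ\|_{\max}\leqslant K_2/2)\geqslant\operatorname{pr}(|Z_1|\leqslant K_2/2)^p$. Also, $\operatorname{pr}(\|QZ\|^2<p/4)\leqslant\exp(-p/8)$ for large $p$. For a sufficiently large constant $K_2$ and all large $n$, therefore,

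$$\operatorname{pr}(\Sigma_u\in\mathcal M_n)\geqslant\exp\{-(p-n)/64\}.\tag{S9}$$

*Proof of* (ii). Write $\hat x=e+\xi v+h$ with $h=Qh$. Then

$$\operatorname{Ex}(\hat x)=(\beta^{1/2}-u^{\rm T}h+\lambda\xi)^2+\kappa^2\lambda^2\xi^2+L\{\|h\|^2-(u^{\rm T}h)^2\}.\tag{S10}$$

Decompose $u=u'+u''$, where $u'$ is its projection on the column space of $QY$. The Sherman–Morrison formula gives $\|u'\|^2=R/(L+R)$, where $R$ is a ratio $\chi_n^2/\chi^2_{p-n-2}$. Thus $\|u'\|^2\to1/\{1+L(c-1)\}$ in probability, uniformly in $u$. Choose $L>2+\beta$ so large that this limit is below $1/16$ and $3L\beta/(1+3L)>\beta-\delta$.

Under the uniform prior on $u$, the direction of $u''$ given the data is uniform in a space of dimension $p-n-2$. For any rule, the spherical cap bound gives

$$\operatorname{pr}(|h^{\rm T}u''|>\|h\|/4)\leqslant2\exp\{-(p-n-2)/32\}.$$

By (S9), this probability still tends to zero when the prior is conditioned on $\mathcal M_n$. Under the conditioned prior, $|u^{\rm T}h|\leqslant\|h\|/2$ with probability tending to one, uniformly over rules. On that event the last term in (S10) is at least $3L(u^{\rm T}h)^2$, and minimizing over $u^{\rm T}h$ gives

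$$\operatorname{Ex}(\hat x)\geqslant\frac{3L}{1+3L}(\beta^{1/2}+\lambda\xi)^2.$$

The first entry of $h$ is zero, so $\|\hat w\|_{\max}\leqslant\epsilon p^{-1/2}$ implies $|\xi|\leqslant2\epsilon$ for large $p$. Whatever the value of $\lambda$, a small enough $\epsilon$ makes the lower bound exceed $\beta-\delta$.

*Proof of* (i). By equivariance, the law of the excess risk does not depend on $u$. Let $t_1\geqslant t_2\geqslant t_3$ and $v_1,v_2,v_3$ be the eigenvalues and eigenvectors of $\Sigma=\Sigma_u$ on the span of $e,u,v$. Interlacing gives $t_2\leqslant2+\beta<L$. Take $\lambda$ large enough that $\theta=t_1/L-1>c^{1/2}$.

The deterministic equivalent of Rubio & Mestre (2011) states here that

$$v_k^{\rm T}(S-zI)^{-1}v_k\to\frac{\zeta}{z(t_k-\zeta)},\qquad z=\zeta+\frac{cL\zeta}{\zeta-L},\quad|\zeta-L|>Lc^{1/2}.$$

For $k=2,3$, the measure with this Stieltjes transform has no atom in $(0,\infty)$, because $|t_k-L|<Lc^{1/2}$. For $k=1$ it has one such atom, located above $L(1+c^{1/2})^2$, with mass $\varrho=(1-c/\theta^2)/(1+c/\theta)$. By interlacing and (F1), that atom is carried by the leading eigenvector. By (F2), the same conclusions hold for each self-normalized first subsample.

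The leading eigenvector $\hat v_j$ for split $j$ thus satisfies $(\hat v_j^{\rm T}v_1)^2\to\varrho$ and $\hat v_j^{\rm T}v_k\to0$ for $k=2,3$. All other columns of $P^{(j)}$ have uniformly vanishing inner products with $v_1,v_2,v_3$. For nonzero eigenvalues this follows from the absence of atoms, and on the null space it follows from the uniform choice of basis.

By (F2), a chi-squared union bound and $n_2/\log p\to\infty$, the second subsample estimates all diagonal entries of $P^{(j){\rm T}}\Sigma P^{(j)}$ uniformly, up to a common scale. Apart from a scalar that does not affect the portfolio, $\hat\Sigma_{\rm LFH}$ is therefore within $o_P(1)$ in operator norm of

$$V=I+\frac{\theta\varrho}M\sum_{j=1}^M\hat v_j\hat v_j^{\rm T}.$$

Put $e'=e-(e^{\rm T}v_1)v_1$ and $s=V^{-1}v_1$. Then $V^{-1}e=e'+(e^{\rm T}v_1)s+o_P(1)$. Since $V\succeq I$ and the matrix inverse is convex,

$$\|s\|^2\leqslant v_1^{\rm T}s\leqslant1-\varrho+(1+\theta\varrho)^{-1}+o_P(1)=O(1/\theta)+o_P(1).$$

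Hence $s^{\rm T}\Sigma s\leqslant L\|s\|^2+t_1(v_1^{\rm T}s)^2=O(1/\theta)+o_P(1)$ for fixed $L$.

As $\lambda\to\infty$ we have $v_1\to v$, $t_1/\lambda^2\to1+\kappa^2$ and $\Sigma e/\lambda\to\beta^{1/2}v$. Thus $\theta\to\infty$, $e^{\rm T}e'\to1$ and

$$e'^{\rm T}\Sigma e'=1+\beta-\frac{(e^{\rm T}\Sigma v_1)^2}{t_1}\to1+\frac{\beta\kappa^2}{1+\kappa^2}<1+\delta.$$

For a sufficiently large fixed $\lambda$, the excess risk is below $\delta$ with probability tending to one. $\square$
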